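\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Optimal Design of a Transparent Queue}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the optimal way to run a queue when agents see its entire history and may leave at any time. Agents are identical and have linear waiting costs. The arrival rate is any bounded function of the queue length, and the service rate is nondecreasing, concave and bounded. The designer maximizes a weighted sum of profit and agents' welfare over all work-conserving mechanisms, including random and history-dependent ones. An optimal mechanism admits agents up to a cap, may remove them at random at the cap, and serves a \emph{protected head} of the line in order and the rest in random order. The discipline is first-come-first-served when the line is short; thereafter the protected head shrinks as the line grows. The proof derives from the incentive constraints at all histories a single linear inequality, which suffices to identify the optimum. For a throughput-maximizing $M/M/1$ queue with very patient agents, transparency doubles idle time at critical load and leaves it asymptotically unchanged in overload.

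\medskip\noindent\textbf{JEL Classification Numbers}: C61, D47, D82, D86
\end{abstract}

\section{Introduction}

Many queues cannot be hidden. Patients in a waiting room watch one another come and go, drivers at an airport see the other cars, and a public agency may be obliged to publish its waiting list. Whoever runs such a queue would often like people to wait longer than they wish to, since an empty queue means an idle server. She has to persuade them at every moment, and they know everything she knows.

\citet{CT} solve the queue design problem when the designer controls information. Under a regularity condition, she should cap the queue, never remove anyone, serve first-come-first-served (FCFS), and disclose nothing but her recommendations. Concealment lets her average the prospects of agents who meet a long line with those of agents who meet a short one. As the authors note, the result does not cover settings in which information cannot be controlled.

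In those settings the averaging must be done by the service discipline. \citet{Leshno} shows how to do it when incentives matter only at entry: give late entrants enough priority to equalize expected waits. But Che and Tercieux point out that an agent who is later overtaken will want to leave. This leads to our question: \emph{what is the best queue when agents see everything and are free to go?}

We answer it in the environment of Che and Tercieux, with identical agents, linear waiting costs, and a concave service rate. Of the arrival rates we require only boundedness. The designer may condition admission, removal and priority on the whole history and on lotteries, provided that she does not withhold service. Theorem~\ref{thm:main} exhibits an optimal mechanism with three features.

(i) Agents are admitted up to a cap that does not depend on the history.

(ii) If incentives determine the cap, a randomly chosen agent is removed at a constant rate, possibly zero, while the queue is full. Removal cannot in general be replaced by rationing entry.

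(iii) Entrants join the back of the line. A \emph{protected head} of the line keeps its order, and the agents behind it are reshuffled at random. When the line is short, everyone is protected, as under FCFS. Beyond a threshold the protected head shrinks as the line grows. At the length where incentives run out nobody is protected, as under service-in-random-order (SIRO).

The parameters of the discipline come from one monotone iteration and do not depend on the designer's objective.

To see why the discipline takes this form, suppose the line is longer than its last member would tolerate under FCFS. He stays only if he is promised some chance of moving ahead. Such promises can be paid only in priority, and there is a limited amount of priority to give. The designer therefore gives those at the back just enough to keep them, and reserves the rest for the agents to whom she is already indebted.

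The harder step is to show that no history-dependent mechanism does better. We follow a coalition of agents that occasionally recruits everyone present. Each recruit must expect a nonnegative payoff, while the coalition as a whole cannot do better than by receiving absolute priority. With suitable recruiting times, comparing the two facts yields a single inequality on the distribution of the queue length (Theorem~\ref{thm:rent}). It says that agents' total surplus must cover certain rents, which are positive only at short queue lengths. When information can be concealed, surplus only needs to be nonnegative.

The solution also lets us measure the value of concealment (Theorem~\ref{thm:price}). Consider a throughput-maximizing designer in an $M/M/1$ queue with load $\rho$, whose agents will wait at most $n$ mean service times. FCFS holds $\lfloor n\rfloor$ agents. For large $n$, the optimal transparent queue holds about $(1+\sqrt{1-\rho})\,n$ agents if $\rho<1$, and about $n+(3n^2/4)^{1/3}$ if $\rho=1$. In the latter case a concealed queue holds about $2n$, so transparency doubles idle time. If $\rho>1$, the ratio of idle times tends to one.

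\smallskip
\textbf{Related Literature.}
The study of observable queues begins with \citet{Naor}. When the objective is agents' welfare, FCFS induces too much queueing. \citet{Hassin} shows that last-come-first-served restores efficiency, and \citet{SS} characterize the regimes that do so for all parameter values. For that objective, \citet{CT} show that FCFS with controlled entry is optimal under full information. Our results matter when the designer wants \emph{more} queueing than FCFS delivers.

The closest paper on this case is \citet{Leshno}. In a waiting-list model, he finds the best rule when incentives are imposed at entry, and shows that SIRO is best among belief-free rules. \citet{Che} surveys these results. To our knowledge, the optimal mechanism under full information and free exit has not been found before. \citet{Castro} study transparent queues with free exit and randomize within segments of the line, but their model is nonatomic and the aim is to stop drivers from declining trips. \citet{Margaria} combines an FCFS queue with a random-order queue in order to screen agents. \citet{LI} and \citet{AIM} design information for a given FCFS queue.

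From \citet{CT} we take the model, the constraint that agents be willing to stay, and the plan of solving a linear program over queue-length distributions and then implementing its solution. Our coalition is a form of the cumulative multipliers used for contracts with limited commitment \citep{HH,TW,MM}. Testing feasibility by giving a group absolute priority is familiar from scheduling \citep{CM,SY} and from reduced-form auctions \citep{Border}.

\section{Model and Preliminaries}\label{sec:model}

Time is continuous and the queue starts empty. Its length includes the agents in service.

\paragraph{Agents' payoffs.} An agent receives $V>0$ when his service is completed and pays $C>0$ per unit of time in the queue. Once he leaves, he receives and pays nothing more, and he cannot return. The provider earns $R>0$ per completed service.

\paragraph{Primitive process.} At queue length $k$, agents arrive at rate $\lambda_k\ge0$ and services are completed at total rate $\mu_k$. Throughout, we assume that
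\begin{itemize}
\item $(\lambda_k)$ is bounded and $\lambda_0>0$;
\item $(\mu_k)$ is nondecreasing, concave and bounded, with $\mu_0=0$ and $\mu_1V>C$.
\end{itemize}
The last inequality says that an agent who is served at once gains from joining. Write
\[
q_\ell\triangleq\mu_\ell-\mu_{\ell-1},\qquad a_k\triangleq\mu_kV-kC,\qquad v_\ell\triangleq a_\ell/\mu_\ell,\qquad \bar Y\triangleq\sum_{\ell\ge1}v_\ell^+ .
\]
Under FCFS, position $\ell$ is served at rate $q_\ell$ and is worth $v_\ell$. The agents' total flow surplus $a_k$ is concave in $k$. Since $v_\ell\to-\infty$, the constant $\bar Y$ is finite.

\paragraph{Designer's policy.} The designer commits to a \textbf{mechanism}. Let $(\mathcal F_t)$ be the history, including the outcomes of her past lotteries. Let $A_t$ be the adapted, right-continuous set of agents present, and let $k_t=|A_t|$. Arrivals have $(\mathcal F_t)$-intensity $\lambda_{k_{t-}}$.

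\smallskip
\textbf{$\bullet$ Entry and exit rule:} The designer may remove any agents at any stopping times. Refusing entry counts as removing an agent at the instant he arrives.

\smallskip
\textbf{$\bullet$ Queueing rule:} Each $i\in A_{t-}$ completes service with a predictable intensity $r_i(t)\ge0$ chosen by the designer. As in \citet{CT}, the rule must be feasible and work-conserving:
\[
\sum_{i\in S}r_i(t)\le\mu_{|S|}\quad\text{for all }S\subseteq A_{t-},\quad\text{with equality for }S=A_{t-}.
\]
No two arrivals or completions coincide. Removals may follow one at the same instant.

\paragraph{Incentives.} The queue is \textbf{transparent}: every agent observes $(\mathcal F_t)$. Voluntary exits can be written into the mechanism as removals, so we require that nobody wish to leave on his own. Let $D_i$ be agent $i$'s departure time and set $A_\infty=\emptyset$. For every agent $i$ and every stopping time $\tau$,
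\begin{equation}
\E\Big[\one\{i\in A_\tau\}\big(V\,\one\{i\text{ is served}\}-C(D_i-\tau)\big)\Big]\ge0. \tag{$IC$}\label{IC}
\end{equation}

\paragraph{Problem statement.} Fix $\alpha\in[0,1]$. For a distribution $p$ of the queue length, let
\[
W(p)\triangleq\sum_kp_kf_k,\qquad f_k\triangleq(1-\alpha)R\mu_k+\alpha a_k .
\]
Let $p_k^T\triangleq\frac1T\int_0^T\Pr\{k_t=k\}\,dt$. The designer chooses a mechanism to solve
\begin{equation}
\max\ \limsup_{T\to\infty}W(p^T)\quad\text{subject to \eqref{IC}}. \tag*{$[P]$}
\end{equation}

\paragraph{Benchmarks.} Let $\omega_0=1$ and $\omega_k=\prod_{i=1}^k\lambda_{i-1}/\mu_i$. Admitting agents up to a cap $\kappa$, with no other removals, yields
\[
g_\kappa\triangleq\frac{\sum_{k\le\kappa}\omega_kf_k}{\sum_{k\le\kappa}\omega_k}.
\]
The designer's \textbf{preferred cap} is $K^0\triangleq\inf\{\kappa\ge1:f_{\kappa+1}\le g_\kappa\}$, which may be infinite.

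For comparison only, we use the following result of \citet[Theorems 1--3]{CT}. Suppose that $\lambda_k-\lambda_{k-1}\le\mu_k-\mu_{k-1}$ for $k\ge2$ and that the designer also controls information. Then her steady-state value is the maximum of $W(p)$ subject to
\begin{gather}
\lambda_kp_k\ge\mu_{k+1}p_{k+1}\quad\text{for all }k, \tag{$B$}\label{B}\\
\sum_kp_k(\mu_kV-kC)\ge0, \tag{$IR$}\label{IR}
\end{gather}
and it is attained by a possibly infinite cap, with entry rationed only at the last place. We call this the \textbf{opaque optimum}.

\section{Scope of Applications}\label{sec:scope}

\textsf{$\bullet$ Service systems.} The $M/M/c$ queue has $\lambda_k=\lambda$ and $\mu_k=\min\{k,c\}\mu$. Servers of different speeds are covered by letting $q_\ell$ be the speed of the $\ell$-th fastest. So are finite customer populations, for which $\lambda_k$ falls to zero. Service can be reassigned at no cost.

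\smallskip
\textsf{$\bullet$ Waiting lists.} If perishable items arrive at rate $\mu$, then $\mu_k=\mu$ for $k\ge1$ and the queueing rule says who receives the next item. With $\alpha=0$ the designer minimizes waste.

\smallskip
\textsf{$\bullet$ Lines that attract a crowd.} A visible line may draw more arrivals as it grows. The regularity condition behind the opaque optimum can then fail, and with it the incentive to stay under FCFS with no information. Our results apply regardless.

\section{Main Result}\label{sec:main}

The optimal mechanism is built from a table of continuation payoffs. Suppose that position $\ell$ in a line of length $k$ is worth $u_{k,\ell}$, for $1\le\ell\le k$. An agent who is made to hold that position until the next arrival or completion then obtains
\begin{equation}\label{eq:w}
w_{k,\ell}\triangleq\frac{q_\ell V-C+\lambda_ku_{k+1,\ell}+\mu_{\ell-1}u_{k-1,\ell-1}+(\mu_k-\mu_\ell)u_{k-1,\ell}}{\lambda_k+\mu_k}.
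\end{equation}
The last three terms correspond to an arrival, a completion ahead of him, and a completion behind him. Undefined entries have coefficient zero.

Toward the back, $w_{k,\ell}$ may be negative. We cover these deficits by taking payoff from the agents just ahead, moving forward until the deficits are paid. Let $m_k$ be the number of positive entries in row $k$ of $u$, and let $Y_k\triangleq\sum_\ell u_{k,\ell}$, with $m_0=Y_0=0$.

\begin{definition}\label{def:table}
An array $u$ is a \textbf{rent table} if, for every $k\ge1$:
\begin{itemize}
\item[(T1)] $0\le u_{k,\ell}\le v_\ell^+$, and $u_{k,\ell}$ is nonincreasing in $k$ and in $\ell$;
\item[(T2)] if $m_k\ge1$, then $u_{k,\ell}=w_{k,\ell}$ for $\ell<m_k$, \ $u_{k,m_k}\le w_{k,m_k}$, and $Y_k=\sum_\ell w_{k,\ell}$;
\item[(T3)] if $m_k=0$, then $\sum_\ell w_{k,\ell}\le0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:table}
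A rent table exists. For any rent table, $K\triangleq\min\{k\ge1:m_k=0\}$ satisfies $2\le K<\infty$ and $a_K<0$, and
\begin{equation}\label{eq:y}
y\triangleq\frac{-a_K}{Y_{K-1}}-\mu_K\ \ge\ 0 .
\end{equation}
\end{lemma}

The proof obtains a table by iterating the explicit map \eqref{eq:Phi} from zero. Neither $\alpha$ nor $R$ enters the construction. From now on we fix any rent table. Since $a_K<0$, a line of length $K$ is longer than agents would accept under plain FCFS.

\begin{definition}\label{def:mech}
For $1\le\kappa\le K$, the \textbf{protected-head mechanism} $\M(\kappa)$ keeps agents in a line and operates as follows.
\begin{enumerate}
\item An arriving agent joins the back if $k<\kappa$ and is refused otherwise.
\item While $k=K$, a uniformly chosen agent is removed at total rate $y$. No admitted agent is removed at any other length.
\item At each event (an arrival, a completion, or a removal under 2), the first $L$ agents keep their places and the others are put in uniformly random order. The event is then carried out. A completion goes to the agent now in position $\ell$ with probability $q_\ell/\mu_k$.
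\end{enumerate}
Here $k$ is the length before the event. Write $m=m_k$. If $m\in\{0,k\}$, then $L=m$. Otherwise $L=m-1$ with probability $\pi_k$ and $L=m$ with probability $1-\pi_k$, where $\pi_k\in[0,1)$ solves
\begin{equation}\label{eq:pi}
\pi_k\,\frac{u_{k,m}}{k-m+1}=(1-\pi_k)\,\frac{w_{k,m}-u_{k,m}}{k-m}.
\end{equation}
\end{definition}

The lottery is drawn at the instant of the event, so nothing is concealed. The service intensities are an average of permutations of $(q_1,\dots,q_k)$. They are therefore feasible and work-conserving.

By (T1), $m_k=k$ up to some length $c\ge1$, and $m_k$ is nonincreasing from $c$ on, reaching zero at $K$. This is the shrinking head described in the Introduction.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, and for every $\alpha\in[0,1]$, the protected-head mechanism $\M(\min\{K^0,K\})$ solves $[P]$.
\end{theorem}

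\begin{example}\label{ex}
Take an $M/M/1$ queue with $\lambda=\mu=C=1$, $V=3$ and $\alpha=0$. A rent table has rows
\[
\big(\tfrac{19}{11}\big),\qquad\big(\tfrac{16}{11},\tfrac4{11}\big),\qquad\big(\tfrac{10}{11},0,0\big),
\]
and zeros thereafter. The first two rows of $w$ equal those of $u$, and the third is $(1,\frac5{22},-\frac7{22})$. Thus $K=4$, $y=\frac1{10}$ and $\pi_3=\frac3{23}$. With one or two agents present, order is respected. With three, the last two are reshuffled, and the first is included with probability $\frac3{23}$. With four, all are reshuffled. The server is idle a fraction $\frac{11}{54}$ of the time, against $\frac14$ under plain FCFS and $\frac16$ at the opaque optimum.
\end{example}

Section~\ref{sec:cutoff} bounds the value of every incentive compatible mechanism, and Section~\ref{sec:impl} shows that the bound is attained. Proofs are in the Appendix.

\subsection{Optimality of the Cap}\label{sec:cutoff}

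Call $e_k\triangleq u_{k,k}$ the \textbf{entry rent} at position $k$. It is nonincreasing in $k$, and positive exactly when $k\le c$. Define the surplus net of entry rents by
\[
b_k\triangleq\mu_k(V-e_k)-kC,\qquad b_0\triangleq0 .
\]

\begin{theorem}\label{thm:rent}
For every mechanism satisfying \eqref{IC} and every $T>0$, the distribution $p^T$ satisfies \eqref{B} and $\sum_kp_k^Tb_k\ge-\bar Y/T$.
\end{theorem}

In the long run, then, transparency strengthens \eqref{IR} to the \textbf{rent constraint}
\begin{equation}
\sum_{k\ge1}p_k\big(\mu_k(V-e_k)-kC\big)\ge0. \tag{$RC$}\label{RC}
\end{equation}
The rents are computed from one particular mechanism, and another mechanism may give some entrants less. The theorem says that the aggregate inequality holds all the same.

The proof follows a coalition that recruits everyone present whenever it has at least $m_k$ members in a queue of length $k$. If the coalition is given absolute priority and the queue evolves as in $\M(K)$, its prospects are the sum of the first entries in the current row of the table. The designer can improve on this only by turning additional agents away. The gain from doing so is bounded by an amount that depends on the queue length alone, which is why the final inequality involves only $p$.

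Let $p^*$ be the long-run distribution of the queue length under $\M(\min\{K^0,K\})$. For $k\le\min\{K^0,K\}$ it is proportional to $\theta_k\omega_k$, where
\[
\theta_k\triangleq1\ \text{ for }k<K,\qquad\theta_K\triangleq\frac{\mu_K}{\mu_K+y}.
\]

\begin{lemma}\label{lem:LP}
There is $\xi\ge0$ such that $W(p)+\xi\sum_kp_kb_k\le W(p^*)$ for every distribution $p$ satisfying \eqref{B}. If $K^0\ge K$, then $p^*$ satisfies \eqref{RC} with equality.
\end{lemma}

Combining the two results, every incentive compatible mechanism satisfies
\begin{equation}\label{eq:bound}
W(p^T)\le W(p^*)+\xi\bar Y/T\qquad\text{for all }T>0 .
\end{equation}

\subsection{Optimality of the Protected Head}\label{sec:impl}

It remains to check that agents are willing to stay.

\begin{theorem}\label{thm:impl}
For $1\le\kappa\le K$, an agent in position $\ell$ of a line of length $k$ has continuation payoff at least $u_{k,\ell}$ under $\M(\kappa)$, with equality if $\kappa=K$. Hence $\M(\kappa)$ satisfies \eqref{IC}.
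\end{theorem}

Under $\M(\min\{K^0,K\})$ the queue length is a finite birth-and-death chain, so $p^T\to p^*$. Theorem~\ref{thm:impl} and \eqref{eq:bound} therefore prove Theorem~\ref{thm:main}.

The same results say how far the best discipline can push Naor's joining threshold when admitted agents are never removed.

\begin{corollary}\label{cor}
Suppose $\lambda_k>0$ for all $k$. Consider the rule that admits agents exactly when $k<\kappa$, with $1\le\kappa<\infty$, and removes no admitted agent. Some queueing rule makes it incentive compatible if and only if $\kappa<K$, or $\kappa=K$ and $y=0$.
\end{corollary}

Removal can be essential. Take an $M/M/1$ queue with $\mu=C=1$, $1<V<3/2$ and $\alpha=0$. Two agents who must both be served have a total continuation payoff of at most $2V-3<0$. Without removal the queue can therefore never hold two agents, however entry is rationed. But $K\ge2$, so $\M(K)$ holds two agents a positive fraction of the time and has strictly higher throughput. Removal helps because it limits the time during which both agents pay for waiting.

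\section{The Price of Transparency}\label{sec:price}

Consider an $M/M/1$ queue with $\alpha=0$, so that the designer maximizes throughput and $K^0=\infty$. Let $\rho=\lambda/\mu$ and $n=\mu V/C>1$. Write $p_0^*$ for the idle probability of the optimal transparent queue, and $p_0^{\mathrm{op}}$ for that of the opaque optimum.

\begin{theorem}\label{thm:price}
In the $M/M/1$ queue with $\alpha=0$, fix $\rho>0$ and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $\rho<1$, then $K/n\to1+\sqrt{1-\rho}$.
\item[(ii)] If $\rho=1$, then $(K-n)/n^{2/3}\to(3/4)^{1/3}$ and $p_0^*/p_0^{\mathrm{op}}\to2$.
\item[(iii)] If $\rho>1$, then $p_0^*/p_0^{\mathrm{op}}\to1$.
\end{itemize}
\end{theorem}

While the line is longer than $n$, agents as a group lose, and the designer's debt to them grows. She can never owe those present more than $\bar Y$, which is roughly $n^2/2$ mean service times' worth of waiting. If $\rho<1$, a line of length $n+x$ drains steadily and runs up a debt of about $x^2/(2(1-\rho))$ on the way. If $\rho=1$, it wanders and runs up about $2x^3/3$. Setting these equal to $n^2/2$ gives (i) and (ii). If $\rho>1$, the line stays near its cap and the limit on debt hardly matters.

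When $\rho<1$ and $n\ge1/(1-\rho)$, the opaque optimum serves everyone. The optimal transparent queue loses a fraction of order $\rho^K$ of its customers, and plain FCFS loses a fraction of order $\rho^n$. The next result shows that plain SIRO also falls well short of the optimum when $\rho\le1$.

\begin{proposition}\label{prop:siro}
In the $M/M/1$ queue, suppose agents are admitted exactly when $k<\kappa<\infty$, none is later removed, and each is served at rate $\mu/k$. If $\rho<1$, then \eqref{IC} requires $\kappa\le(2-\rho)n+\rho/(1-\rho)$. If $\rho=1$, it requires $\kappa-\sqrt\kappa\le n$.
\end{proposition}

At load $0.99$, for instance, SIRO asymptotically lengthens the FCFS line by at most one percent. The protected head lengthens it by ten percent.

\section{Concluding Remarks}

\indent\textbf{What agents observe.} The protected-head mechanism remains incentive compatible if agents see only part of the history, since their exit times are still stopping times of $(\mathcal F_t)$. It is thus also optimal for a designer who wants obedience whatever agents may learn. The upper bound does use the assumption that the past is public. We have not solved the intermediate problem in which newcomers see the current line but the designer can hide how it came about.

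\smallskip
\textbf{Guaranteed service.} If admitted agents cannot be removed, Corollary~\ref{cor} identifies the fixed caps that can be sustained, and Theorem~\ref{thm:main} bounds what any other policy can achieve. When $K^0\ge K$, the optimal value under this restriction lies between $g_{K-1}$ and $W(p^*)$. We do not determine it when $y>0$.

\smallskip
\textbf{Richer preferences.} Our coalition argument needs to know only how many members the coalition has. With heterogeneous agents, or waiting costs that vary with time spent in line, it would also need to know who they are. Whether a single rent constraint survives in those settings is open.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:table}}

\subsection{Identities}

For any array $u$, define
\[
d_{k,\ell}\triangleq(\lambda_k+\mu_k)(w_{k,\ell}-u_{k,\ell}),\qquad
U_k(j)\triangleq\sum_{\ell\le j}u_{k,\ell},\qquad
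E_k\triangleq\sum_{\ell<k}(u_{k-1,\ell}-u_{k,\ell}),
\]
where empty sums are zero. Thus $E_k=Y_{k-1}-Y_k+e_k$ is the loss that the $k$-th entrant imposes on those already present. Summing \eqref{eq:w} over $\ell\le j$ gives, for $0\le j\le k$,
\begin{align}
\sum_{\ell\le j}d_{k,\ell}={}&\mu_jV-jC+\lambda_k\big[U_{k+1}(j)-U_k(j)\big]\notag\\
&+\mu_j\big[U_{k-1}(j-1)-U_k(j)\big]+(\mu_k-\mu_j)\big[U_{k-1}(j)-U_k(j)\big].\label{eq:partial}
\end{align}
For $j=k$ this reads
\begin{equation}\label{eq:full}
\sum_{\ell\le k}d_{k,\ell}=a_k-\lambda_kE_{k+1}+\mu_k(Y_{k-1}-Y_k)=b_k-\lambda_kE_{k+1}+\mu_kE_k .
\end{equation}

\subsection{Existence}

Let $\Lambda=\sup_k\lambda_k+\sup_k\mu_k$ and $\tilde u=u+d/\Lambda$, so that
\[
\Lambda\tilde u_{k,\ell}=q_\ell V-C+\lambda_ku_{k+1,\ell}+\mu_{\ell-1}u_{k-1,\ell-1}+(\mu_k-\mu_\ell)u_{k-1,\ell}+(\Lambda-\lambda_k-\mu_k)u_{k,\ell}.
\]
Define
\begin{equation}\label{eq:Phi}
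(\Phi u)_{k,\ell}\triangleq\Big(\min_{\ell\le j\le k}\ \sum_{i=\ell}^j\tilde u_{k,i}\Big)^+ .
\end{equation}
Each entry of $\Phi u$ is a continuous nondecreasing function of finitely many entries of $u$. We show that $\Phi$ preserves (T1). Let $u$ satisfy (T1), so that in particular $u\le V$.

\emph{Step 1: $\tilde u_{k,\ell}\le v_\ell^+$.} We have $\Lambda\tilde u_{k,\ell}\le a_\ell-a_{\ell-1}+a_{\ell-1}^++(\Lambda-\mu_\ell)v_\ell^+$. If $a_{\ell-1}\ge0$, the first three terms sum to $a_\ell$. If $a_{\ell-1}<0$, their sum is negative, because $a$ is concave and $a_0=0$. In both cases it is at most $a_\ell^+=\mu_\ell v_\ell^+$.

\emph{Step 2: $\tilde u$ is nonincreasing in $\ell$.} For $\ell<k$,
\begin{align*}
q_\ell V+\mu_{\ell-1}u_{k-1,\ell-1}+(\mu_k-\mu_\ell)u_{k-1,\ell}
&\ge q_\ell V+(\mu_k-q_\ell)u_{k-1,\ell}\\
&\ge q_{\ell+1}V+(\mu_k-q_{\ell+1})u_{k-1,\ell}\\
&\ge q_{\ell+1}V+\mu_\ell u_{k-1,\ell}+(\mu_k-\mu_{\ell+1})u_{k-1,\ell+1}.
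\end{align*}
The middle inequality uses $q_\ell\ge q_{\ell+1}$ and $u\le V$. The other terms of $\Lambda\tilde u_{k,\ell}$ are nonincreasing in $\ell$ by (T1).

\emph{Step 3: $\tilde u$ is nonincreasing in $k$.} Fix $\ell\le k$ and put $h=q_\ell V-C+\mu_{\ell-1}u_{k,\ell-1}$. Since $u$ is nonincreasing in $k$,
\begin{align*}
\Lambda\tilde u_{k,\ell}&\ge h+(\Lambda-\mu_\ell-\lambda_k)u_{k,\ell}+\lambda_ku_{k+1,\ell},\\
\Lambda\tilde u_{k+1,\ell}&\le h+(\mu_{k+1}-\mu_\ell)u_{k,\ell}+(\Lambda-\mu_{k+1})u_{k+1,\ell}.
\end{align*}
The first right-hand side exceeds the second by $(\Lambda-\lambda_k-\mu_{k+1})(u_{k,\ell}-u_{k+1,\ell})\ge0$.

\emph{Step 4: the rows of $\Phi u$.} Fix $k$ and let $\sigma_\ell=\sum_{i=\ell}^k\tilde u_{k,i}$. By Step 2 the sums in \eqref{eq:Phi} are concave in $j$, so $(\Phi u)_{k,\ell}=(\min\{\tilde u_{k,\ell},\sigma_\ell\})^+$. If no $\sigma_\ell$ is positive, the row is zero. Otherwise let $m$ be the last index with $\sigma_m>0$. Then $\tilde u_{k,m}\ge\sigma_m>0$, so $\sigma_\ell>0$ for all $\ell\le m$, and the row equals
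\begin{equation}\label{eq:row}
(\tilde u_{k,1},\dots,\tilde u_{k,m-1},\sigma_m,0,\dots,0).
\end{equation}

Thus $\Phi u$ is nonincreasing in $\ell$. It satisfies the bounds in (T1) by Step 1. It is nonincreasing in $k$ by Step 3, since raising $k$ also enlarges the set over which \eqref{eq:Phi} minimizes.

The iterates of $\Phi$ starting from the zero array therefore increase to a fixed point $u$ satisfying (T1). In each row, $\tilde u-u$ is a positive multiple of $w-u$. Hence \eqref{eq:row} gives (T2) for the nonzero rows, and $\sigma_1\le0$ gives (T3) for the zero rows.

\subsection{The cap and the removal rate}

Let $u$ be any rent table. By (T1), $E_k\ge0$ and $0\le Y_k\le\bar Y$. If $m_k\ge1$, then (T2) and \eqref{eq:full} give $0\le a_k+\mu_k\bar Y$, which fails for large $k$. So $K<\infty$, and all rows from $K$ on vanish. At $K$, (T3) and \eqref{eq:full} give $a_K+\mu_KY_{K-1}\le0$. As $a_1>0$, this forces $K\ge2$. Then $Y_{K-1}>0$, so $a_K<0$ and $y\ge0$. \qed

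\medskip
For later use, (T2), \eqref{eq:full} and \eqref{eq:y} imply
\begin{equation}\label{eq:E}
b_k=\lambda_kE_{k+1}-\mu_kE_k\quad(0\le k<K),\qquad E_K=\frac{-b_K}{\mu_K+y},\qquad E_k=0\quad(k>K).
\end{equation}

\section{Proofs from Section~\ref{sec:cutoff}}

\subsection{Proof of Theorem~\ref{thm:rent}}

Fix a mechanism satisfying \eqref{IC}. The number of arrivals by any finite time is dominated by a Poisson variable, which justifies the finite-horizon expectations below. When several changes occur at one instant, we process the arrival or completion first and then the removals, one at a time.

The queue starts empty, so by time $T$ it has made no more steps from $k+1$ to $k$ than from $k$ to $k+1$. The expected number of the latter is $\lambda_kTp_k^T$. The expected number of the former is at least $\mu_{k+1}Tp_{k+1}^T$. This proves \eqref{B}.

\emph{Step 1: any $\mathcal F_T$-measurable group of agents present at time $T$ has expected total continuation payoff at most $\bar Y$.} Let $j$ be the number of its members still present at a later time. Consider the payoff that the group has collected since $T$, plus $\sum_{\ell\le j}v_\ell^+$. Removals do not increase this quantity. If $j\ge1$ and the group is served at total rate $r\le\mu_j$, service and waiting give it the drift
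\[
r(V-v_j^+)-jC\le\mu_j(V-v_j)-jC=0 .
\]
So the group's expected payoff over any finite horizon is at most $\bar Y$. Let the horizon grow, and apply monotone convergence separately to costs and to rewards, which are bounded by $Vk_T$.

\emph{Step 2: the coalition.} Define $S_t\subseteq A_t$ as follows. An arriving agent starts outside the coalition, and a member stays in it until he departs. After all changes at an instant have been processed, suppose there are $k$ agents, of whom $j$ are members. If $j\ge m_k$, everyone present is recruited. With $j_t=|S_t|$, we therefore have at all times
\begin{equation}\label{eq:stable}
j_t=k_t\qquad\text{or}\qquad j_t<m_{k_t}.
\end{equation}
Let $X_T$ be $V$ times the number of members served by $T$, minus $C\int_0^Tj_t\,dt$.

Apply \eqref{IC} to each agent at his recruitment time, set to $\infty$ if he is not recruited by $T$, and sum over agents. The sum is $\E X_T$ plus the expected payoff of the group $S_T$ after $T$. By Step 1,
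\begin{equation}\label{eq:X}
\E X_T\ge-\bar Y .
\end{equation}

\emph{Step 3: a potential.} For $0\le j\le k$, let
\[
\Psi(k,j)\triangleq U_k(j)+\sum_{i\le k}E_i .
\]
This function is nonnegative and bounded, and $\Psi(0,0)=0$. Recruitment leaves it unchanged, because $U_k(j)=U_k(k)$ when $j\ge m_k$.

Removals do not increase it. Indeed, (T1) gives $U_{k-1}(i)-U_k(i)\le E_k$ for $i\le k-1$, that is, $\Psi(k-1,i)\le\Psi(k,i)$. This covers the removal of a nonmember. For a member, $\Psi(k-1,j-1)\le\Psi(k,j-1)\le\Psi(k,j)$.

\emph{Step 4: the drift.} Suppose the state is $(k,j)$ and the coalition is served at total rate $r\le\mu_j$. Arrivals, completions and waiting give $X+\Psi$ the drift
\begin{align*}
rV-jC&+\lambda_k\big[\Psi(k+1,j)-\Psi(k,j)\big]+r\big[\Psi(k-1,j-1)-\Psi(k,j)\big]\\
&+(\mu_k-r)\big[\Psi(k-1,j)-\Psi(k,j)\big].
\end{align*}
If $j\in\{0,k\}$, then $r=\mu_j$. Otherwise the coefficient of $r$ is $V-u_{k-1,j}\ge0$. So the drift is at most its value at $r=\mu_j$, which by \eqref{eq:partial} is
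\[
\sum_{\ell\le j}d_{k,\ell}+\lambda_kE_{k+1}-\mu_kE_k .
\]
By \eqref{eq:stable}, $\sum_{\ell\le j}d_{k,\ell}=\sum_{\ell\le k}d_{k,\ell}$: either $j=k$, or $j<m_k$ and both sums vanish by (T2). By \eqref{eq:full}, the drift is therefore at most $b_k$.

Steps 3 and 4 give
\[
\E\big[X_T+\Psi(k_T,j_T)\big]\le\E\int_0^Tb_{k_t}\,dt=T\sum_kp_k^Tb_k .
\]
The left-hand side is at least $-\bar Y$, by \eqref{eq:X} and $\Psi\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:LP}}

Since $\omega_k\lambda_k=\omega_{k+1}\mu_{k+1}$, the identities \eqref{eq:E} telescope to $\sum_{k<K}\omega_kb_k=\omega_K\mu_KE_K=-\theta_K\omega_Kb_K$. Hence
\begin{equation}\label{eq:tight}
\sum_{k\le K}\theta_k\omega_kb_k=0,
\end{equation}
which proves the second statement.

Next, $0<g_\kappa<f_\kappa$ for all finite $\kappa$ with $1\le\kappa\le K^0$. This holds for $\kappa=1$ because $f_1>0=f_0$ and $\omega_1>0$. If $\kappa<K^0$, then $f_{\kappa+1}>g_\kappa$, so $g_\kappa\le g_{\kappa+1}<f_{\kappa+1}$.

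Put $g=W(p^*)$ and $N=\min\{K^0,K-1\}$. We will choose $\xi\ge0$ and $i\le N$ so that $s_k\triangleq f_k+\xi b_k-g$ satisfies
\begin{equation}\label{eq:signs}
\sum_{k\le N}\omega_ks_k=0,\qquad s_k\ge0\ \text{ for }i\le k\le N,\qquad s_k\le0\ \text{ otherwise}.
\end{equation}
This suffices. Any $p$ satisfying \eqref{B} can be written as $p_k=\zeta_k\omega_k$ with $\zeta$ nonnegative and nonincreasing; take $\zeta_k=0$ if $\omega_k=0$. Then
\[
\sum_kp_ks_k\le\sum_{k\le N}\zeta_k\omega_ks_k\le\zeta_i\sum_{k\le N}\omega_ks_k=0 .
\]

\underline{Case 1: $K^0<K$.} Take $\xi=0$. Then $g=g_N$, which gives the equality in \eqref{eq:signs}. The sequence $s$ is concave, with $s_N>0\ge s_{N+1}$. So \eqref{eq:signs} holds with $i$ the first index at which $s_i>0$.

\underline{Case 2: $K^0\ge K$.} Now $g$ is an average of $g_{K-1}$ and $f_K>g_{K-1}$, with positive weight on the former. So $0<g<f_K$. Take $\xi=(f_K-g)/(-a_K)>0$, which makes $s_K=0$. The equality in \eqref{eq:signs} then follows from \eqref{eq:tight} and the definition of $g$. Since $s_0=-g<0$, there is a first index $i$ with $s_i>0$, and $1\le i\le N$.

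The sequence $\varphi_k=f_k+\xi a_k-g$ is concave. It satisfies $\varphi_k\ge s_k$, with equality when $e_k=0$. As $\varphi_i>0=\varphi_K$, we have $\varphi_k\ge0$ for $i\le k\le K$ and $\varphi_k\le0$ for $k\ge K$. This settles the sign of $s_k$ for all $k\ge i$ with $e_k=0$, including all $k>N$.

It remains to consider $k>i$ with $e_k>0$, that is, $i<k\le c$. For any $1\le j\le c$ we have $m_j=j$, so (T2) gives $u_{j,j}=w_{j,j}$. By \eqref{eq:w},
\[
\mu_je_j-\mu_{j-1}e_{j-1}=q_jV-C-\lambda_j(u_{j,j}-u_{j+1,j}).
\]
Thus $b_j-b_{j-1}=\lambda_j(u_{j,j}-u_{j+1,j})\ge0$, and
\begin{equation}\label{eq:bmono}
0=b_0\le b_1\le\dots\le b_c .
\end{equation}
If $f_k\ge g$, then $s_k\ge0$ by \eqref{eq:bmono}. Otherwise $f_k<f_K$, so concavity of $f$ gives $f_i\le f_k$, and \eqref{eq:bmono} gives $s_k\ge s_i>0$. \qed

\section{Proofs from Section~\ref{sec:impl}}

\subsection{Proof of Theorem~\ref{thm:impl}}

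Under $\M(\kappa)$, an agent's future depends on the history only through his state $(k,\ell)$. Let $P$ be the substochastic matrix governing this state from one event to the next, and let $h$ be his expected payoff up to and including the next event. From any state he leaves within $\kappa$ events with positive probability, so $P^t\to0$. His continuation payoff is thus $\sum_{t\ge0}P^th$. It suffices to show that $h+Pu\ge u$, with equality if $\kappa=K$.

\emph{Lengths $k<\kappa$.} Here $(h+Pu)_{k,\ell}$ is the expectation of $w_{k,\ell'}$, where $\ell'$ is his position after the reshuffle. Let $m=m_k\ge1$. If $m=k$, there is no reshuffle, and $w_{k,\cdot}=u_{k,\cdot}$ by (T2).

Suppose $m<k$. Positions $\ell<m$ do not move and obtain $w_{k,\ell}=u_{k,\ell}$. By (T2), positions $m,\dots,k$ share the total $\sum_{\ell\ge m}w_{k,\ell}=u_{k,m}$. Each position $\ell>m$ obtains
\[
\pi_k\frac{u_{k,m}}{k-m+1}+(1-\pi_k)\frac{u_{k,m}-w_{k,m}}{k-m}=0
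\]
by \eqref{eq:pi}. Position $m$ therefore obtains $u_{k,m}$.

\emph{Length $k=\kappa<K$.} The same calculation applies, except that an arrival leads to $(k,\ell')$ rather than $(k+1,\ell')$. By (T1) this can only raise the payoff.

\emph{Length $k=\kappa=K$.} Everyone is reshuffled, so $(h+Pu)_{K,\ell}$ does not depend on $\ell$. Its sum over $\ell$ is
\[
\frac{a_K+(\mu_K+y)Y_{K-1}}{\lambda_K+\mu_K+y},
\]
which is zero by \eqref{eq:y}. So each position obtains $0=u_{K,\ell}$.

Since $u\ge0$, the strong Markov property gives \eqref{IC}. \qed

\subsection{Proof of Corollary~\ref{cor}}

Sufficiency follows from Theorem~\ref{thm:impl}. For necessity, let $\kappa\ge K$. Under any queueing rule, $p^T$ converges to the distribution proportional to $(\omega_k)_{k\le\kappa}$. Theorem~\ref{thm:rent} and \eqref{eq:tight} then require
\[
0\le\sum_{k\le\kappa}\omega_kb_k=(1-\theta_K)\omega_Ka_K+\sum_{K<k\le\kappa}\omega_ka_k .
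\]
As $a_k<0<\omega_k$ for $k\ge K$, we must have $\kappa=K$ and $\theta_K=1$. \qed

\section{Proofs from Section~\ref{sec:price}}

Choose units so that $\mu=C=1$, $\lambda=\rho$ and $V=n$. Then $\bar Y\le n^2/2$, $c<n$ and $x\triangleq K-n>0$. Constants in $O(\cdot)$ depend only on $\rho$.

\subsection{Proof of Theorem~\ref{thm:price}, parts (i) and (ii)}

By \eqref{eq:E}, $E_K=\theta_Kx$ and $E_k-e_k=k-n+\rho E_{k+1}$ for $1\le k<K$. Define
\[
F_k\triangleq\sum_{i=k}^K\rho^{i-k}\theta_i(i-n).
\]
Backward induction gives $E_k\ge E_k-e_k\ge F_k$, with equalities for $k>c$. Since $Y_{k-1}-Y_k=E_k-e_k$ and $Y_K=0$,
\begin{equation}\label{eq:Q}
\sum_{i=k+1}^KF_i\le Y_k\le\frac{n^2}2\quad(0\le k\le K),\qquad Y_c=\sum_{i=c+1}^KF_i,\qquad E_{c+1}=F_{c+1}\ge0 .
\end{equation}

\emph{Step 1: $\rho<1$.} Comparing $F_k$ with the infinite series gives
\[
0\le\frac{k-n}{1-\rho}+\frac\rho{(1-\rho)^2}-F_k\le\sum_{i\ge K}\rho^{i-k}(i-n)=O\big((x+1)\rho^{K-k}\big).
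\]
Since $F_{c+1}\ge0$ and $c<n$, it follows that $c=n-O(1)$ and $E_{c+1}=O(1)$. Summing,
\begin{equation}\label{eq:light}
Y_c=\frac{x^2}{2(1-\rho)}+O(x+1).
\end{equation}

\emph{Step 2: $\rho=1$.} With $t=k-n$,
\[
F_k=\frac{x(x+1)-t(t-1)}2-(1-\theta_K)x .
\]
For $|t|\le x$ this is $(x^2-t^2)/2+O(x)$. Taking $k=\lceil n\rceil$ in \eqref{eq:Q} gives $x^3/3\le n^2/2+O(x^2+1)$, so $x=O(n^{2/3})$. For large $n$ we may then take $k=\lceil n-x\rceil$, which gives
\begin{equation}\label{eq:critup}
\tfrac23x^3\le\tfrac12n^2+O(n^{4/3}).
\end{equation}
Moreover, $F_{c+1}\ge0$ forces $c+1\ge n-x$. Hence $c=n-O(n^{2/3})$, $E_{c+1}=O(n^{4/3})$, and
\begin{equation}\label{eq:critlow}
Y_c\le\tfrac23x^3+O(n^{4/3}).
\end{equation}

\emph{Step 3: in both cases, $Y_c=n^2/2-o(n^2)$.} Let $J=\lceil n^{3/5}\rceil$ and $k=c-J=n-o(n)$. By Theorem~\ref{thm:impl}, $u_{k,\ell}$ is the payoff of an agent who starts at $(k,\ell)$ under $\M(K)$. Let $\tau$ be the first time at which he is served or the length reaches $c+1$. No reshuffling occurs until then, so there are at most $\ell$ completions by $\tau$. Hence $\E\tau\le\ell\le n$.

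Up to $\tau$, the process $k_t-k+(1-\rho)t$ is a martingale with variance rate $1+\rho\le2$. It is at least $J$ if the length reaches $c+1$. By Chebyshev's inequality, that event has probability at most $2n/J^2$. His payoff after $\tau$ is nonnegative, so $u_{k,\ell}\ge n-\ell-2n^2/J^2$. Summing over $\ell\le k$ gives $Y_k\ge n^2/2-o(n^2)$.

For $1\le i\le c$, \eqref{eq:E} and \eqref{eq:bmono} give $E_i=\rho E_{i+1}-b_i\le E_{i+1}$. Therefore
\[
Y_k-Y_c\le\sum_{i=k+1}^cE_i\le JE_{c+1}=O(n^{29/15}).
\]
Together with $Y_c\le n^2/2$, this proves the claim.

Step 3 and \eqref{eq:light} give $x/n\to\sqrt{1-\rho}$, which is (i). For $\rho=1$, Step 3, \eqref{eq:critup} and \eqref{eq:critlow} give $x^3/n^2\to3/4$. In particular, $p_0^*=1/(K+\theta_K)\sim1/n$. A cap $\kappa$ without rationing satisfies \eqref{IR} exactly when $(\kappa+1)/2\le n$, so $p_0^{\mathrm{op}}\sim1/(2n)$. This proves (ii). \qed

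\subsection{Proof of Theorem~\ref{thm:price}, part (iii)}

Define $\beta\in(0,1)$ by $1/\beta=\rho^{1/2}+\rho^{-1/2}-1$, and let $H_{k,\ell}=n\beta^\ell\rho^{(K-k)/2}$. Then
\[
(\rho+1)H_{k,\ell}=\rho H_{k+1,\ell}+H_{k-1,\ell-1}.
\]
We claim that $u_{k,\ell}\le H_{k,\ell}$ for $1\le\ell\le k\le K$. If not, let $u-H$ attain its maximum $\delta>0$ at $(k,\ell)$. Then $u_{k,\ell}>0$, so $k<K$, and (T2) gives
\[
(\rho+1)u_{k,\ell}\le-1+\rho u_{k+1,\ell}+u_{k-1,\ell-1},
\]
where $u_{k-1,0}$ stands for $n\le H_{k-1,0}$. Subtracting yields $(\rho+1)\delta\le-1+(\rho+1)\delta$, a contradiction.

Let $\gamma=\max\{\beta,\rho^{-1/2}\}<1$. Put $z_k^*=p_k^*/p_0^*$, which equals $\theta_k\rho^k$ for $k\le K$ and zero beyond. The claim and $n<K$ give
\[
\varepsilon\triangleq\sum_{k\ge1}z_k^*e_k\le K^2\gamma^K\rho^K .
\]
Put also $z_k=p_k^{\mathrm{op}}/p_0^{\mathrm{op}}$, $G=\sum_{k\ge1}z_k$ and $G^*=\sum_{k\ge1}z_k^*$. By \eqref{eq:tight} and \eqref{IR},
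\[
\sum_{k\ge1}z_k^*(n-k)=\varepsilon,\qquad\sum_{k\ge1}z_k(n-k)\ge0 .
\]
In particular, $p^*$ satisfies \eqref{IR} as well as \eqref{B}, so $G\ge G^*$.

By \eqref{B}, $z_k\le z_k^*$ for $k<K$, while $z_k\ge0=z_k^*$ for $k>K$. Hence $\sum_{k\ge1}(z_k-z_k^*)(K-k)\le0$. Writing $K-k=x+(n-k)$, we obtain $x(G-G^*)\le\varepsilon$. Also, $xG^*+\varepsilon=\sum_{k\ge1}z_k^*(K-k)\ge\rho^{K-1}$. So for large $n$,
\[
1\le\frac{p_0^*}{p_0^{\mathrm{op}}}=\frac{1+G}{1+G^*}\le1+\frac\varepsilon{\rho^{K-1}-\varepsilon}.
\]
The right-hand side tends to one, since $K>n\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:siro}}

Let $\tau_k$ be an agent's expected remaining wait at length $k$. Then $\mathcal L\tau=1$, where
\[
(\mathcal L\tau)_k\triangleq\rho\,\one\{k<\kappa\}(\tau_k-\tau_{k+1})+\tau_k-(1-1/k)\tau_{k-1},\qquad1\le k\le\kappa .
\]
The matrix $-\mathcal L$ generates a finite transient chain, so $\mathcal L^{-1}$ is nonnegative.

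Let $\eta=\rho$ if $\rho<1$, and $\eta=\sqrt\kappa/(\sqrt\kappa+1)$ if $\rho=1$. Applied to the sequence $(k+1)_k$, the operator $\mathcal L$ gives $2-\rho$ for $k<\kappa$ and $2$ at $\kappa$. Applied to $(\eta^{\kappa-k})_k$, it gives at least $1-\eta$ at $\kappa$, and for $k<\kappa$ it gives
\[
\eta^{\kappa-k}\big(\rho+1-\rho/\eta-\eta+\eta/k\big)\ge0
\]
by the choice of $\eta$. Thus
\[
\underline\tau_k\triangleq\frac1{2-\rho}\Big(k+1-\frac\rho{1-\eta}\,\eta^{\kappa-k}\Big)
\]
satisfies $\mathcal L\underline\tau\le1$, and so $\underline\tau\le\tau$. Condition \eqref{IC} requires $\tau_\kappa\le n$. Hence $\kappa+1\le(2-\rho)n+\rho/(1-\eta)$, which gives both bounds. \qed

\end{document}
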